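# How much variation of eigenvectors adds to eigenvalues for order determination in principal component analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The ladle estimator of Luo & Li (2016) determines an order from two plots, one of sample eigenvalues and one of the bootstrap variability of eigenvectors. We measure what the second plot adds to the first, and find the best error rates attainable from both, for principal component analysis in fixed dimension with known mean. The data have finite fourth moments, nondegenerate noise, and a squared norm with tail $O(t^{-\alpha})$, where $\alpha\ge2$. When the eigenvalue gap is bounded below, the ladle estimator errs with probability $O(n^{1-\alpha})$, which is the minimax rate among all functions of the two plots. At every multivariate $t$ distribution with $2\alpha>4$ degrees of freedom and at least two noise dimensions, each consistent function of the sample covariance matrix has an error probability of strictly larger order. For overestimation alone the ladle estimator can be improved, up to an exact limit: the smallest worst-case probability for a consistent function of the two plots is $\exp[-\{3\alpha/4-1+o(1)\}\log^2n]$. The samples responsible for this limit contain about $\log n$ outliers of geometrically decreasing sizes.

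*Some key words*: Bootstrap; Heavy tail; Ladle estimator; Large deviation; Minimax lower bound; Scree plot.

## 1. INTRODUCTION

A principal component analysis requires a decision about how many components to keep. The usual model for a $p$-dimensional random vector $X$ with mean zero is

$$\Sigma=E(XX^{\rm T})=M+\sigma^2I_p, \tag{1}$$

where $M$ is positive semidefinite of rank $d<p$. The order $d$ is to be estimated from $n$ independent copies of $X$.

Information criteria and normal-theory sequential tests estimate $d$ from the sample eigenvalues. Bai et al. (1989) gave upper bounds on the error probabilities of such criteria, and Bai et al. (2018) studied their consistency in high dimensions. Ye & Weiss (2003) used instead the variability of the eigenvectors under resampling. Luo & Li (2016) added the two kinds of evidence together to form the ladle estimator. They proved that it is consistent, and supported by simulation the claim that it is more accurate than its predecessors.

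Later procedures obtain eigenvector information from artificial predictors (Luo & Li, 2021; Radojičić & Virta, 2025) or from sample splitting (Chandak & Yun, 2026), while Jha (2026) deals with heavy tails by using ranks. The theory for these procedures concerns consistency and signal thresholds. Closest in spirit to our work, Hu et al. (2025) show that heavy tails create spurious eigenvalues in high-dimensional elliptical factor models, and detect them through their fluctuation under random perturbation. In fixed dimension, consistency cannot distinguish between the two kinds of evidence, because eigenvalues alone achieve it. We know of no result showing that the ladle estimator outperforms all consistent eigenvalue methods, or limiting what other combinations could achieve.

We obtain both results by studying error probabilities under polynomial tails. The intuition is as follows. One large observation can change the sample covariance matrix just as an extra component would, so it deceives every method based on that matrix. However, a fraction $e^{-1}$ of the bootstrap samples omit this observation, and the false eigenvector is unstable. To keep it stable, a second outlier must support it when the first is omitted, a third when both are omitted, and so on. The later outliers are needed less often and may be smaller. The probability of such a sequence determines how reliable the two plots can be.

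For example, take $t$ data with six degrees of freedom and $d\le p-2$. The ladle estimator errs with probability $O(n^{-2})$ and detects eigenvalues of size $n^{-b}$ for every $b<1/3$. Any function of the sample covariance matrix that detects the same eigenvalues errs with probability at least $n^{-1-o(1)}$. Over distributions with the same tail bound, the best worst-case probability of overestimation for a consistent function of both plots is $\exp[-\{5/4+o(1)\}\log^2n]$.

That one large summand governs the deviations of a heavy-tailed mean is classical (Nagaev, 1979), and it underlies the lower bounds for the sample mean in Catoni (2012). Counting the outliers in a resample is the basis of the breakdown theory of Singh (1998). Our proofs build on both ideas. They are given, with three lemmas, in the Supplementary Material that follows §5.

## 2. THE TWO PLOTS AND THEIR ESTIMATORS

Throughout, $p\ge2$ is fixed and the mean of $X$ is known to be zero. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $M$, and let $\mathcal N$ be its null space. Let $\hat\ell_1\ge\cdots\ge\hat\ell_p$ be the eigenvalues of $\hat\Sigma=n^{-1}\sum_iX_iX_i^{\rm T}$, and put $\hat\lambda_k=\hat\ell_k-\hat\ell_p$.

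A bootstrap sample of size $n$ that contains $w_i$ copies of $X_i$ yields $\Sigma^*=n^{-1}\sum_iw_iX_iX_i^{\rm T}$. The columns of $\hat B_k$ and $B_k^*$ are the leading $k$ eigenvectors of $\hat\Sigma$ and $\Sigma^*$. Ties are broken by a fixed rule that depends only on the eigenspaces. Define

$$\Delta_k=1-|\det(\hat B_k^{\rm T}B_k^*)|\qquad(k=1,\ldots,p-1).$$

As in Luo & Li (2016), $f_n^0(k)$ is the average of $\Delta_k$ over $n$ independent bootstrap samples, and $f_n^0(0)=0$. The two plots together display

$$T_n=\{\hat\ell_1,\ldots,\hat\ell_p,\ f_n^0(1),\ldots,f_n^0(p-1)\}.$$

The ladle estimator $\hat d$ minimizes

$$g_n(k)=\frac{f_n^0(k)}{1+\sum_{j=0}^{p-1}f_n^0(j)}+\frac{\hat\lambda_{k+1}}{1+\sum_{j=1}^{p}\hat\lambda_j}\qquad(k=0,\ldots,p-1).$$

For $p>10$, Luo and Li shorten the range of $k$. Theorem 2 below and its proof also apply to that version, provided $d$ lies in the shortened range. Another function of $T_n$ is the estimator of Ye–Weiss type

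$$\tilde d(\tau)=\max\{k:f_n^0(k)\le\tau\}.$$

We write $\delta_n$ for a general estimator, which may depend on $n$ in any way.

## 3. LOWER TAIL OF THE BOOTSTRAP VARIABILITY

Fix $\alpha\ge2$ and put $H=XX^{\rm T}-\Sigma$. Our assumptions involve a constant $K\ge2$.

*Assumption* 1. We have $E(|X|^4)\le K$ and ${\rm pr}(|X|^2>t)\le Kt^{-\alpha}$ for all $t>0$.

*Assumption* 2. For all orthonormal $u,z\in\mathcal N$ and all real $x$, we have ${\rm pr}(|u^{\rm T}Hz-x|\le1/K)\le1-1/K$.

*Assumption* 3. Either $d=0$ or $\lambda_d\ge1/K$.

Let $\mathcal F_K$ be the class of mean-zero distributions satisfying all three. When $\alpha=2$, Assumption 1 is just a bound on the fourth moment. By compactness, Assumption 2 holds for some $K$ whenever none of the variables $u^{\rm T}Hz$ is constant. In particular it holds if ${\rm var}\{{\rm vech}(H)\}$ is positive definite. We call an estimator consistent if it is consistent at every member of $\bigcup_K\mathcal F_K$. Below, $K_0$ is a constant depending only on $p$ and $\alpha$.

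The first theorem determines how often eigenvectors belonging to tied eigenvalues can appear stable. Let

$$\gamma(\beta)=(\alpha/2-1)\beta+\alpha\beta^2/4 .$$

**THEOREM 1.** *Let $0<\beta\le1$, and let $\tau_n=n^{-\beta+o(1)}$ satisfy $\tau_n\ge n^{-1}\log^3n$. For every $K\ge K_0$,*

$$\sup_{F\in\mathcal F_K}{\rm pr}_F\{f_n^0(k)\le\tau_n\text{ for some }k>d\}=\exp[-\{\gamma(\beta)+o(1)\}\log^2n].$$

This probability is smaller than every power of $n$ even if only four moments are finite. The lemma behind the upper bound also gives, for each $F\in\mathcal F_K$ and $d<k<p$,

$$\liminf_{n\to\infty}\,(\log\log n)f_n^0(k)>0\quad\text{almost surely}. \tag{2}$$

In the present model, (2) improves the rate $(\log\log n)^{-2}$ of Theorem 1 of Luo & Li (2016).

## 4. THE LADLE ESTIMATOR AND EIGENVALUES ALONE

An estimator can avoid overestimation by ignoring weak components, so a comparison must specify which components are to be detected.

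**DEFINITION 1.** *An estimator $\delta_n$ is $0$-sensitive if ${\rm pr}_F(\delta_n\ge d)\to1$ for every $F\in\bigcup_K\mathcal F_K$. For $0<b<1/2$, it is $b$-sensitive if, for every $K$, this convergence is uniform over the distributions that satisfy Assumptions 1 and 2 and have $\lambda_d\ge n^{-b}$.*

Every consistent estimator is $0$-sensitive.

**THEOREM 2.** *The ladle estimator is $b$-sensitive for every $b\in[0,1/3)$. For every $K$,*

$$\sup_{F\in\mathcal F_K}{\rm pr}_F(\hat d\ne d)=O(n^{1-\alpha}).$$

**THEOREM 3.** *Let $F$ be a multivariate $t$ distribution with $2\alpha>4$ degrees of freedom and covariance matrix (1), where $\sigma^2>0$ and $d\le p-2$. Let $\delta_n$ be a possibly randomized function of $\hat\Sigma$.*

(i) *If $\delta_n$ is $0$-sensitive, then $n^{\alpha-1}{\rm pr}_F(\delta_n>d)\to\infty$.*

(ii) *If $\delta_n$ is $b$-sensitive, where $0<b<1/2$, then $\liminf_n n^{\alpha(1-b)-1}{\rm pr}_F(\delta_n>d)>0$.*

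*The order in* (ii) *is attained, uniformly over each $\mathcal F_K$, by the $b$-sensitive estimator $\#\{k:\hat\lambda_k>n^{-b}/2\}$.*

These $t$ distributions belong to $\bigcup_K\mathcal F_K$. At each of them, therefore, every consistent estimator $\delta_n$ based on the scree plot satisfies

$${\rm pr}_F(\hat d\ne d)\,/\,{\rm pr}_F(\delta_n\ne d)\to0 .$$

This holds even if $\delta_n$ is designed with knowledge of $\alpha$, which the ladle estimator does not use.

No such gain is possible for normal data. In that case the data matrix equals $n^{1/2}UD^{1/2}\hat B_p^{\rm T}$, where $D={\rm diag}(\hat\ell_1,\ldots,\hat\ell_p)$ and $U$ is a uniformly distributed orthonormal frame independent of $\hat\Sigma$. In the basis $\hat B_p$, the matrix $\Sigma^*$ is $D^{1/2}U^{\rm T}{\rm diag}(w)UD^{1/2}$. The whole variability plot can then be simulated from the scree plot.

## 5. LIMITS OF ANY COMBINATION OF THE TWO PLOTS

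We now allow arbitrary measurable functions of $T_n$. These include every reweighting or transformation of the two terms of $g_n$.

**THEOREM 4.** *Let $K\ge K_0$ and $0\le b<1/2$.*

(i) *There is a constant $c>0$ such that, for all large $n$ and every function $\delta_n$ of $T_n$,*

$$\sup_{F\in\mathcal F_K}{\rm pr}_F(\delta_n\ne d)\ge cn^{1-\alpha}.$$

(ii) *Every $b$-sensitive function $\delta_n$ of $T_n$ satisfies*

$$\sup_{F\in\mathcal F_K}{\rm pr}_F(\delta_n>d)\ge\exp[-\{\gamma(1-2b)+o(1)\}\log^2n].$$

(iii) *The estimator $\tilde d(n^{2b-1}\log^3n)$ is consistent and $b$-sensitive, and attains equality in* (ii).

By (i) and Theorem 2, the ladle estimator has the minimax error rate among functions of the two plots, simultaneously for all $\alpha\ge2$ and $K\ge K_0$.

For overestimation alone it is far from optimal. At the $t$ distribution with $\Sigma=I_p$, there is probability of order $n^{1-\alpha}$ that one observation has $|X_i|^2>3n$ while the others have sample covariance matrix $I_p+o(1)$. Then $g_n(0)\ge3/4-o(1)$ and $g_n(1)\le1/2+o(1)$, so $\hat d>d$. Parts (ii) and (iii) show exactly how far this probability can be reduced on the logarithmic scale. For consistent estimators the constant is $\gamma(1)=3\alpha/4-1$. Table 1 collects the rates.

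Table 1. *Worst-case probability of overestimation over $\mathcal F_K$ among $b$-sensitive estimators, for $\alpha>2$, $0<b<1/3$ and large $K$*

| Estimator | Probability |
|---|---|
| Best function of $\hat\Sigma$ | of order $n^{1-\alpha+\alpha b}$ |
| Ladle estimator | of order $n^{1-\alpha}$ |
| Best function of the two plots | $\exp[-\{\gamma(1-2b)+o(1)\}\log^2n]$ |

We do not claim that one estimator attains both (i) and (ii). Also, the lower bounds concern the information retained in $\hat\Sigma$ and in $T_n$, and do not cover procedures that return to the observations. For instance, a majority vote of ladle estimates from $\lfloor n^{1/2}\rfloor$ disjoint blocks errs with probability at most $\exp(-cn^{1/2})$, by Theorem 2 and Hoeffding's inequality.

## SUPPLEMENTARY MATERIAL

### S1. Notation and two lemmas

The symbols $c$ and $C$ denote positive constants that may change from line to line. In §§S1–S3 they depend only on $p$, $\alpha$ and $K$, and $n$ is large in terms of these quantities. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. Assumption 1 gives $E(\|H\|^2)\le K$ and ${\rm pr}(\|H\|>t)\le Ct^{-\alpha}$.

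Let $\bar f_n(k)$ be the expectation of $\Delta_k$ given the data. Put $\hat P=\hat B_k\hat B_k^{\rm T}$, $P^*=B_k^*B_k^{*{\rm T}}$ and $\theta=\|\hat P-P^*\|_{\rm op}$. Since $1-\Delta_k$ is the product of the cosines of the principal angles and $\theta$ is the largest sine,

$$\theta^2/2\le\Delta_k\le p\theta^2. \tag{S1}$$

For $S\subset\{1,\ldots,n\}$ and $s\ge1$, define

$$W(S)=1+\frac1n\Big\|\sum_{i\notin S}H_i\Big\|^2+\frac1n\sum_{i\notin S}\|H_i\|^2,\qquad S_s=\{i:\|H_i\|>sn^{1/2}\}.$$

Let $\rho=\{W(\emptyset)/n\}^{1/2}$, so that $E(\rho^2)\le C/n$. Both $\|\hat\Sigma-\Sigma\|^2$ and the conditional mean of $\|\Sigma^*-\Sigma\|^2$ are at most $\rho^2$. By the Davis–Kahan theorem (Yu et al., 2015), adding a symmetric matrix $D$ to $\Sigma$ moves the projection on its leading $d$ eigenvectors by at most $2\|D\|/\lambda_d$ in operator norm. With Weyl's inequality and (S1), this gives

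$$|\hat\lambda_k-\lambda_k|\le2\rho,\qquad \bar f_n(d)\le C\rho^2/\lambda_d^2, \tag{S2}$$

where $1/\lambda_0=0$. Only Assumption 1 is used here.

**LEMMA 1.** *Under Assumption 1, ${\rm pr}\{W(S_s)>t^2\}\le Ce^{-ct/s}$ for $1\le s\le t$. The same holds for $W(S_s\cup\{j\})$, for any fixed $j$.*

*Proof.* We may assume that $t$ exceeds a large constant. The matrices $H_i'=H_i1(i\notin S_s)$ are independent, with $\|H_i'\|\le sn^{1/2}$, $E(\|H_i'\|^2)\le K$ and $\|E(H_i')\|\le Kn^{-1/2}$. Bernstein's inequality, applied to each entry, gives

$${\rm pr}\Big(n^{-1/2}\Big\|\sum_iH_i'\Big\|>K+t/4\Big)\le C\exp\{-ct^2/(1+st)\}.$$

The variables $\|H_i'\|^2/(ns^2)$ lie in $[0,1]$ and their means sum to at most $K$. Chernoff's bound gives

$${\rm pr}\Big(n^{-1}\sum_i\|H_i'\|^2>t^2/2\Big)\le\exp\{2K-t^2/(2s^2)\}.$$

The result follows because $1+(K+t/4)^2+t^2/2\le t^2$. Omitting one summand changes nothing in the argument. □

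**LEMMA 2.** *Under Assumptions 1–3 there are $c_1,c_2>0$ such that, outside an event of probability at most $Ce^{-cn}$,*

$$\bar f_n(k)\ge c_2e^{-|S|}/W(S)$$

*simultaneously for all $d<k<p$ and all $S$ with $|S|\le n^{1/2}$ and $W(S)\le c_1n$.*

*Proof.* Call an orthonormal pair $(u,z)$ admissible if $u\in\mathcal N$ and $z$ is within distance $\eta$ of $\mathcal N$, where $\eta>0$ is a small constant. The normalized projection $z'$ of $z$ on $\mathcal N$ is orthogonal to $u$, and $|u^{\rm T}H(z-z')|\le2\eta\|H\|$. For small $\eta$, Assumption 2 and Markov's inequality therefore give

$${\rm pr}\{|u^{\rm T}Hz-x|\le1/(2K)\}\le1-1/(2K)$$

for all admissible pairs and all $x$. Slabs in a finite-dimensional space form a Vapnik–Chervonenkis class. Hence, outside an event of probability $Ce^{-cn}$, all their empirical frequencies are within $1/(6K)$ of their probabilities (Vapnik & Chervonenkis, 1971). Fix such a sample. After any $n^{1/2}$ or fewer observations are deleted, the slabs above have frequency at most $1-1/(4K)$.

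A resample omits all of $S$ with probability $(1-|S|/n)^n\ge e^{-|S|-1}$. Let $Q$ be the resampling distribution given this event. Under $Q$, the matrix $D=\Sigma^*-\Sigma$ is the mean of $n$ independent draws from $\{H_i:i\notin S\}$, so $E_Q(\|D\|^2)\le4W(S)/n$. With $R=4\{W(S)/n\}^{1/2}$, we have $Q(\|D\|\le R)\ge3/4$.

Since $d<k<p$, there are unit vectors $u\in\mathcal N\cap{\rm range}(\hat P)$ and $z\in\ker(\hat P)$, depending only on the data. The matrix $M^*=M+D$ commutes with $P^*$. When $\|D\|\le R$,

$$|M^*u|\le R,\quad\|M^*(I_p-P^*)\|_{\rm op}\le R,\quad|P^*z|\le\theta,\quad|(I_p-P^*)u|\le\theta,$$

the second bound being Weyl's inequality. Consequently

$$|u^{\rm T}Dz|=|u^{\rm T}M^*P^*z+u^{\rm T}(I_p-P^*)M^*(I_p-P^*)z|\le2R\theta, \tag{S3}$$

$$|Mz|\le R+|M^*z|\le2R+(\|M\|_{\rm op}+R)\theta. \tag{S4}$$

If $(u,z)$ is not admissible, then $|Mz|\ge\eta/K$. For small $c_1$, (S4) then gives $Q(\theta\ge c)\ge3/4$.

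If $(u,z)$ is admissible, we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that independent identically distributed variables with $\sup_x{\rm pr}(|Y_j-x|\le a)\le1-\epsilon$ satisfy

$${\rm pr}\Big(\Big|\sum_{j\le n}Y_j\Big|\le t\Big)\le Ct/\{a(n\epsilon)^{1/2}\}\qquad(t\ge a).$$

Thus $Q(|u^{\rm T}Dz|\le cn^{-1/2})\le1/4$ for small $c$, and (S3) applies.

In both cases $Q\{\theta^2\ge c/W(S)\}\ge1/2$. The lemma follows from (S1). □

### S2. Proofs of the upper bound in Theorem 1, of (2), and of Theorem 4(iii)

Put $L=\lfloor-\log(\tau_n\log^7n)\rfloor=\{\beta+o(1)\}\log n$ and $s_j=e^{j/2}$. By Lemma 1, outside an event of probability $CL\exp(-c\log^3n)$,

$$W(S_{s_j})\le e^j\log^6n=o(n)\qquad(j=0,\ldots,L-1).$$

Suppose that these bounds and the conclusion of Lemma 2 hold. If $|S_{s_j}|<L-j$ for some $j$, then

$$\bar f_n(k)\ge c_2e^{-L}\log^{-6}n>2\tau_n\qquad(d<k<p).$$

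In that case Chernoff's bound shows that $f_n^0(k)\le\tau_n$ has conditional probability at most $\exp(-n\tau_n/4)\le\exp(-\log^3n/4)$.

Otherwise $|S_{s_j}|\ge L-j$ for every $j$. We can then successively choose distinct indices $i_{L-1},\ldots,i_0$ with $i_j\in S_{s_j}$. By independence and a union bound, this has probability at most

$$\prod_{j=0}^{L-1}Cn^{1-\alpha/2}e^{-\alpha j/2}=\exp[-\{\gamma(\beta)+o(1)\}\log^2n].$$

This proves the upper bound in Theorem 1, for every $K$. The lower bound is proved at the end of §S7.

The law of the iterated logarithm and the strong law give $W(\emptyset)=O(\log\log n)$ almost surely. Lemma 2 with $S=\emptyset$, Chernoff's bound and the Borel–Cantelli lemma then give (2).

By (S2) and Markov's inequality,

$${\rm pr}\{\tilde d(\tau)<d\}\le{\rm pr}\{f_n^0(d)>\tau\}\le C/(n\tau\lambda_d^2). \tag{S5}$$

Hence $\tilde d(n^{2b-1}\log^3n)$ is $b$-sensitive. Its overestimation event is the event in Theorem 1 with $\beta=1-2b$. This proves Theorem 4(iii), given part (ii). □

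### S3. Proof of Theorem 2

By Hoeffding's inequality, $|f_n^0(k)-\bar f_n(k)|\le n^{-1/3}$ for all $k$, outside an event of probability $2p\exp(-2n^{1/3})$. Then (S2) gives

$$g_n(d)\le C\rho^2/\lambda_d^2+2\rho+n^{-1/3},\qquad g_n(k)\ge\frac{\lambda_d-2\rho}{C+2p\rho}\quad(k<d). \tag{S6}$$

Since $E(\rho^2)\le C/n$, these inequalities prove $b$-sensitivity for $b<1/3$.

Now let $F\in\mathcal F_K$, and fix an integer $r>8\alpha$. Define

$$V=\min_{|S|\le r}W(S),\qquad V_i=\min_{|S|\le r,\ i\in S}W(S).$$

Then $1\le V\le V_i$, and $V_i$ is independent of $H_i$. Chebyshev's inequality and a union bound give ${\rm pr}(|S_s|\ge r)\le(K/s^2)^r$. Taking $s=t^{1/2}$ in Lemma 1, we obtain

$${\rm pr}(V_i>t^2)\le Ct^{-r}\qquad(t\ge1). \tag{S7}$$

In particular, $E(V_i^{4\alpha})\le C$. Restoring the deleted observations shows that

$$\rho\le(2V/n)^{1/2}+C\max_i\|H_i\|/n. \tag{S8}$$

Suppose that $V\le n^{1/4}$. Outside its exceptional event, Lemma 2 gives $g_n(k)\ge c/V-n^{-1/3}$ for all $k>d$, because the first denominator in $g_n$ is at most $p$. Comparing with (S6), we find a constant $\epsilon>0$ such that $\rho V\le\epsilon$ implies $\hat d=d$. Since $V^{3/2}n^{-1/2}\le n^{-1/8}$, (S8) shows that $\rho V>\epsilon$ requires $V\max_i\|H_i\|>cn$. Therefore

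$$
\begin{aligned}
{\rm pr}(\hat d\ne d)&\le C\exp(-cn^{1/3})+{\rm pr}(V>n^{1/4})+\sum_{i=1}^n{\rm pr}(\|H_i\|>cn/V_i)\\
&\le Cn^{-\alpha}+Cn^{1-\alpha}E(V_1^\alpha)\le Cn^{1-\alpha}.\qquad\square
\end{aligned}
$$

### S4. Proof of Theorem 3

In the proof of the lower bounds, constants may depend on $F$. For $y\in\mathbb R^p$, let $F_y$ be the $t$ distribution with $2\alpha$ degrees of freedom and covariance matrix $\Sigma_y=\Sigma+yy^{\rm T}$. Let $\Pi$ be the projection on $\mathcal N$, and suppose that $0<|y|\le1$ and $|\Pi y|\ge|y|/2$.

Since $d\le p-2$, the order of $F_y$ is $d+1$. The positive eigenvalues of $M+yy^{\rm T}$ are bounded and have product $\lambda_1\cdots\lambda_d|\Pi y|^2$, so the smallest is at least $c|y|^2$. These distributions satisfy Assumptions 1 and 2 with a common $K$.

Let $Y_i$ be independent $t$ vectors with covariance matrix $I_p$, and put $Z_n=n^{-1/2}\sum_{i\le n}(Y_iY_i^{\rm T}-I_p)$. Prokhorov's theorem states that the central limit theorem holds in total variation when the summands have finite variance and some partial sum has a density; see Bally & Caramellino (2016). Here $Z_p$ has a density on the symmetric matrices. Thus $Z_n$ converges in total variation to a nondegenerate normal matrix.

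Under $F_y$, the matrix $n^{1/2}(\hat\Sigma-\Sigma_y)$ is distributed as $\Sigma_y^{1/2}Z_n\Sigma_y^{1/2}$. Under $F$, given $X_n=n^{1/2}y$, it is distributed as

$$\Sigma^{1/2}\{(1-1/n)^{1/2}Z_{n-1}-n^{-1/2}I_p\}\Sigma^{1/2}.$$

Total variation distance is invariant under invertible linear maps, and nondegenerate normal laws are continuous in their parameters. Hence there is $h_0\in(0,1)$ such that these two distributions are within $1/4$ of each other, for all large $n$ and all $|y|^2\le h_0$.

Let $A=\{y:h\le|y|^2\le2h,\ |\Pi y|\ge|y|/2\}$. For (i), take a fixed $h\le h_0/2$. For (ii), take $h=Cn^{-b}$ with $C$ large. On $A$, the density of $n^{-1/2}X$ lies, for large $n$, between two constant multiples of $n^{-\alpha}h^{-\alpha-p/2}$, with constants free of $h$. Thus $\pi_n={\rm pr}_F(n^{-1/2}X\in A)$ is of order $(nh)^{-\alpha}$, and $n\pi_n\to0$.

Average ${\rm pr}_{F_y}(\delta_n>d)$ over the distribution of $y=n^{-1/2}X$ given $y\in A$. The average tends to $1$, by dominated convergence in case (i) and by uniformity in case (ii). Considering samples with exactly one observation in $n^{1/2}A$, we get

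$${\rm pr}_F(\delta_n>d)\ge n\pi_n\{1-o(1)-1/4-n\pi_n\}\ge cn^{1-\alpha}h^{-\alpha}.$$

This proves (ii). It also proves (i), since $h$ is arbitrarily small.

Finally, by (S2) the estimator $\#\{k:\hat\lambda_k>n^{-b}/2\}$ can overestimate, or miss an eigenvalue $\lambda_d\ge n^{-b}$, only if $\rho\ge n^{-b}/4$. By (S7) and (S8), with $r$ large in terms of $b$ and $\alpha$, this has probability $O(n^{1-\alpha(1-b)})$, uniformly under Assumption 1. □

### S5. A covering lemma and a family of distributions

To prove Theorem 4 we make distributions of different orders produce the same pair of plots. The next lemma turns approximate agreement into a bound valid for every measurable estimator.

**LEMMA 3.** *Let $\Theta'\subset\Theta\subset\mathbb R^{p+1}$ be concentric closed cubes with half-sides $s$ and $2s$. Suppose that $\Psi:\Theta\to\mathbb R^{p+1}$ has Lipschitz constant $A$ and that $|\Psi(\vartheta)-\vartheta|\le s$ on $\Theta$. Then, for every Borel set $G\subset\Theta'$,*

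$${\rm vol}\{\vartheta:\Psi(\vartheta)\in G\}\ge A^{-(p+1)}{\rm vol}(G).$$

*Proof.* For $x\in\Theta'$, the map $\vartheta\mapsto x+\vartheta-\Psi(\vartheta)$ sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, so $x\in\Psi(\Theta)$. Thus $\Psi$ maps $\Psi^{-1}(G)$ onto $G$, and it multiplies volumes by at most $A^{p+1}$. □

Let $q=p+2$. An observation from the *base distribution* has one of $q$ equally likely types and an independent random sign. Type $j\le p-2$ is $\pm(q\ell_j)^{1/2}e_j$, where $e_j$ is the $j$th coordinate vector. The other four types lie in the plane of the last two coordinates. A vector $x$ in this plane is determined up to sign by the complex number $\zeta=(x_{p-1}+{\rm i}x_p)^2$, and the four types are

$$\zeta=\tfrac q2(a+\mu),\qquad\tfrac q2(-a+\mu),\qquad\tfrac q2{\rm i}v,\qquad-\tfrac q2{\rm i}v .$$

Here $a,v\in[0.9,1.1]$, the number $\mu\ge0$ is small, and the $\ell_j$ are bounded and exceed $4$. We shall mix this distribution with rare *outliers* in the same plane. These also have random signs, and take the values $\zeta$ and $-\zeta$ with equal probability.

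All population, sample and bootstrap covariance matrices are then block diagonal. Put $\zeta=0$ for types $j\le p-2$, and let $\bar\zeta$ and $\bar r$ be the means of $\zeta$ and $|\zeta|$. The planar block has eigenvalues $(\bar r\pm|\bar\zeta|)/2$, and its leading eigenvector has angle $\arg(\bar\zeta)/2$. Whenever the smallest eigenvalues of $\hat\Sigma$ and $\Sigma^*$ belong to this block,

$$\Delta_{p-1}=1-|\cos\{(\arg\bar\zeta^*-\arg\bar\zeta)/2\}|. \tag{S9}$$

In our mixtures, the outliers contribute $o(1)$ to $E(|X|^2)$ and $O(1)$ to $E(|X|^{2\alpha})$. Assumption 1 therefore holds, and the order is $p-1$ if $\mu>0$ and $p-2$ if $\mu=0$.

If $\mu>0$, Assumption 2 is vacuous and $\lambda_{p-1}=\mu\{1-o(1)\}$. If $\mu=0$, Assumption 3 is clear, and $u^{\rm T}Hz=\pm{\rm Im}(e^{-2{\rm i}\psi}\zeta)/2$, where $\psi$ is the angle of $u$. Two of the four planar types give values that differ by more than $1$, so Assumption 2 holds. In each case a constant $K$ depending only on $p$ and $\alpha$ suffices.

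Let $\pi_1,\ldots,\pi_4$ be $q/2$ times the relative frequencies of the planar types in the sample, with stars for a resample. The base observations contribute

$$a(\pi_1-\pi_2)+\mu(\pi_1+\pi_2)+{\rm i}v(\pi_3-\pi_4) \tag{S10}$$

to $\bar\zeta$. We shall condition on the presence of $O(\log n)$ specified outliers, which by exchangeability may be placed first. By Hoeffding's inequality, with probability tending to $1$, every type has frequency within $\varepsilon_n=n^{-1/2}\log n$ of $1/q$, in the sample and in all $n$ resamples. We work on this event.

The distribution of the types and of the bootstrap weights is free of the parameters. Once they are given, $T_n$ is a deterministic function of the parameters, to which we apply Lemma 3.

### S6. Proof of Theorem 4(i)

Let $\vartheta=(\ell_1,\ldots,\ell_{p-2},a,m,\phi)$ range over a cube $\Theta$ of half-side at most $1/10$, whose centre has $(a,m,\phi)=(1,4,\pi/2)$. Choose the cube so that the ranges of $\ell_1>\cdots>\ell_{p-2}$ are disjoint closed subintervals of $(6,8)$.

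Take $v=a$ and $\mu=\kappa a$, and add outliers $\zeta=\pm nme^{{\rm i}\phi}$, each with probability $n^{-\alpha}$. We compare $\kappa=0$, which gives order $p-2$, with a small constant $\kappa=\kappa_1$, which gives order $p-1$. Both families lie in $\mathcal F_{K_0}$ for suitable $K_0$.

With probability $\{1-o(1)\}n^{1-\alpha}$, the sample contains exactly one outlier, and it has $\zeta=nme^{{\rm i}\phi}$. Condition on this event, and use the same types and weights for both values of $\kappa$.

In a resample with $w_1$ copies of the outlier, the planar eigenvalues are $a+w_1m$ and $a$, up to $O(\kappa_1)+o(1)$. The sample itself corresponds to $w_1=1$. The larger planar eigenvalue lies below all the nonplanar ones if $w_1\le1$, and above them all if $w_1\ge2$. Hence, for $1\le k\le p-2$, $f_n^0(k)$ is exactly the fraction of resamples with $w_1\ge2$. It depends on neither $\vartheta$ nor $\kappa$.

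Put $\xi=\pi_1-\pi_2+{\rm i}(\pi_3-\pi_4)$. Then

$$\bar\zeta^*=w_1me^{{\rm i}\phi}+a\{\xi^*+\kappa(\pi_1^*+\pi_2^*)\}.$$

If $w_1\ge1$, its argument is $\phi+O(\kappa_1)+o(1)$ and has a bounded Lipschitz constant in $\vartheta$. The same is true of $\arg\bar\zeta$. If $w_1=0$, the bootstrap eigenvectors do not depend on $\vartheta$. By (S9), $f_n^0(p-1)$ has a bounded Lipschitz constant.

When $w_1=0$ and $\kappa=\kappa_1$, we have $\arg\bar\zeta^*=o(1)$. To treat $\kappa=0$, restrict attention to the event $|n^{1/2}\xi-R|\le1$, where $R$ is a large constant. By the central limit theorem its probability is bounded away from zero. The conditional mean of $n|\xi^*-\xi|^2$ is bounded. Chebyshev's inequality therefore shows that $|\arg\xi^*|\le R^{-1/2}$ in all but a fraction $C/R+o_P(1)$ of the resamples.

The fraction of resamples with $w_1=0$ tends to $e^{-1}$. Thus, for both values of $\kappa$ and uniformly in $\vartheta$,

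$$f_n^0(p-1)=e^{-1}\{1-\cos(\phi/2)\}+O(\kappa_1+R^{-1/2})+o_P(1).$$

Fix $\kappa_1$ small and $R$ large. With probability at least $c$, both maps

$$\Psi_\kappa(\vartheta)=\big[\hat\ell_1,\ldots,\hat\ell_{p-2},\ \hat\ell_p,\ \hat\ell_{p-1}-\hat\ell_p,\ 2\arccos\{1-ef_n^0(p-1)\}\big]$$

then satisfy the conditions of Lemma 3 with a constant $A$.

Given the types and weights, $\delta_n$ is the same function of $\Psi_\kappa$ for both values of $\kappa$. Let $G$ be the part of $\Theta'$ on which it equals $p-1$. Apply Lemma 3 to $\Psi_0$ and $G$, and to $\Psi_{\kappa_1}$ and $\Theta'\setminus G$. The two sets of parameters at which $\delta_n$ is wrong have total volume at least $A^{-(p+1)}{\rm vol}(\Theta')$. By Fubini's theorem, some pair $(\vartheta,\kappa)$ has unconditional error probability at least $cn^{1-\alpha}$. □

### S7. Proofs of Theorem 4(ii) and the lower bound in Theorem 1

Put $\beta=1-2b$. Now let $\vartheta=(\ell_1,\ldots,\ell_{p-2},a,m,v)$ be uniformly distributed on the cube $\Theta$ of half-side $1/10$ whose centre has $\ell_j=p+3-j$ and $(a,m,v)=(1,2,1)$.

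*Step 1: the two families.* The *signal family* is the base distribution with $\mu=mh$ and no outliers. It has order $p-1$ and $\lambda_{p-1}=mh$. We choose $h=h_n\to0$ so that, averaged over $\vartheta$,

$${\rm pr}(\delta_n<p-1)\to0. \tag{S11}$$

If $b>0$, take $h=n^{-b}$. If $b=0$, dominated convergence gives (S11) for each small fixed $h$. A diagonal argument then gives it for some $h_n\to0$ with $h_n\ge1/\log n$. In both cases $nh^2=n^{\beta+o(1)}$.

For the *null family*, fix $0<\epsilon<\beta$ and put

$$J=\lceil2\epsilon\log n\rceil,\qquad L=\lceil(\beta+\epsilon)\log n\rceil,\qquad x_j=\frac{nh}{J}\,e^{-\max(j-J,\,0)/2}\quad(j=1,\ldots,L).$$

The smallest of these is $x_L=n^{1/2+\epsilon/2+o(1)}$. Take $\mu=0$, and add outliers $\zeta=\pm mx_j$, each with probability $1/(Lx_j^\alpha)$. These distributions have order $p-2$ and lie in $\mathcal F_{K_0}$ for large $n$, with $K_0$ free of $b$ and $\epsilon$.

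Let $\mathcal E$ be the event that the outliers in the sample are exactly $mx_1,\ldots,mx_L$, once each. Its probability does not depend on $\vartheta$. Since $nx_L^{-\alpha}\to0$, it equals $\{1-o(1)\}\prod_jn/(Lx_j^\alpha)$, and so

$$\frac{\log{\rm pr}(\mathcal E)}{\log^2n}\to(\beta+\epsilon)\Big\{1-\frac{\alpha(1+\beta)}2\Big\}+\frac{\alpha(\beta-\epsilon)^2}4 . \tag{S12}$$

The right-hand side tends to $-\gamma(\beta)$ as $\epsilon\to0$. From now on we condition on $\mathcal E$ in the null family.

*Step 2: resampling the outliers.* In the null family put $\Lambda^*=\sum_{j\le L}w_jx_j/(nh)$. Its mean, which is the corresponding sample quantity, is $1+O(1/J)$, and its variance is $O(1/J)$. We claim that

$$E\{(1/\Lambda^*-1)^2\,1(\Lambda^*>0)\}\to0. \tag{S13}$$

Let $B=w_1+\cdots+w_J$, a binomial variable with mean $J$. If $B\ge1$, then $1/\Lambda^*\le J/B$, and

$$E\{(J/B)^41(B\ge1)\}\le16+J^4e^{-J/8}.$$

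This case contributes $o(1)$ to (S13), by uniform integrability. If $B=0$ and $\Lambda^*>0$, let $j>J$ be the first index with $w_j>0$. A given $j$ has probability at most $e^{-(j-1)}$, and then $(\Lambda^*)^{-2}\le J^2e^{j-J}$. This case contributes $O(LJ^2e^{-J})=o(1)$, which proves (S13).

Chernoff's bound gives ${\rm pr}(w_1+\cdots+w_L>10\log n)=o(1/n)$. Thus $\Lambda^*\le5/\epsilon$ in all the resamples, with probability tending to $1$. Since $h\to0$, the nonplanar eigenvalues then keep their order and stay above the planar ones. In both families, therefore, with probability tending to $1$,

$$f_n^0(k)=0\qquad(k\le p-2,\ \vartheta\in\Theta). \tag{S14}$$

*Step 3: the plots have the same limit in both families.* Set $\Lambda^*=1$ in the signal family, and put $y=\pi_3-\pi_4$. If $\Lambda^*>0$, then $h\Lambda^*\ge\min(h,x_L/n)$, which is of larger order than $\varepsilon_n$. By (S10), uniformly over $\vartheta$ and over these resamples,

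$$\arg\bar\zeta^*=\frac{vy^*}{mh\Lambda^*}\{1+o(1)\}=o(1),\qquad\arg\bar\zeta=\frac{vy}{mh}\{1+o(1)\}=o(1).$$

The fraction of resamples with $\Lambda^*=0$ has mean at most $e^{-L}\le n^{-\beta-\epsilon}$. These resamples contribute $o_P(1)$ both to $nh^2f_n^0(p-1)$ and to the average of $n(y^*-y)^2$.

Given the weights, $y^*$ is a weighted sum of independent centred variables. Hence $E(ny^{*2}\mid w_1,\ldots,w_L)\le C$, and likewise $E(ny^2)\le C$. By (S13), the average of $ny^{*2}(1/\Lambda^*-1)^21(\Lambda^*>0)$ over the resamples is $o_P(1)$.

Given the data, the average of $n(y^*-y)^2$ has variance $O(1/n)$ and a mean that tends to $q/2$. Using (S9) and $1-\cos(x/2)\sim x^2/8$, we conclude that

$$\sup_{\vartheta\in\Theta}|16nh^2f_n^0(p-1)/q-(v/m)^2|=o_P(1).$$

Define

$$\hat m=\frac{\hat\ell_{p-1}-\hat\ell_p}{h},\qquad\hat v=\hat m\{16nh^2f_n^0(p-1)/q\}^{1/2},\qquad\hat a=\hat\ell_{p-1}+\hat\ell_p-\hat v,$$

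and let $\Psi(\vartheta)=(\hat\ell_1,\ldots,\hat\ell_{p-2},\hat a,\hat m,\hat v)$. Since $|\bar\zeta|/h\to m$ and $\bar r\to a+v$ uniformly, we have $\sup_\vartheta|\Psi(\vartheta)-\vartheta|=o_P(1)$ in both families. When (S14) holds and $\Psi\in\Theta'$, the value of $\Psi$ determines $T_n$.

*Step 4: Lipschitz constants.* In the signal family, ${\rm Re}(\bar\zeta^*)/h=m+o(1)$ has a bounded gradient in $\vartheta$. Thus $\arg\bar\zeta^*$ and its gradient are both $O(|y^*|/h)$, and similarly for $\bar\zeta$. The gradient of $\Delta_{p-1}$ is therefore $O\{(y^{*2}+y^2)/h^2\}$. Because $16nh^2f_n^0(p-1)/q$ stays away from zero, $\Psi$ has Lipschitz constant $O_P(1)$.

In the null family a crude bound suffices. Each $\bar\zeta^*$ is linear in $\vartheta$ with bounded coefficients. If $\Lambda^*>0$, its modulus exceeds $n^{-1/2}$ on $\Theta$, as does that of $\bar\zeta$. If $\Lambda^*=0$, it equals $a(\pi_1^*-\pi_2^*)+{\rm i}vy^*$, with coefficients that are integer multiples of $q/(2n)$. Then either its modulus is at least $c/n$ on $\Theta$, or it vanishes identically and the bootstrap eigenvectors do not depend on $\vartheta$.

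Each $\Delta_{p-1}$ thus has Lipschitz constant at most $Cn$. With probability tending to $1$, that of $\Psi$ is at most $Cn^2$.

*Step 5: conclusion.* Let $G_n$ be the nonrandom set of values of $\Psi$ in $\Theta'$ at which $\delta_n\ge p-1$ when (S14) holds. In the signal family, Lemma 3 and Fubini's theorem give

$${\rm pr}(\delta_n<p-1)\ge c\,{\rm vol}(\Theta'\setminus G_n).$$

By (S11), ${\rm vol}(G_n)\to{\rm vol}(\Theta')$. The same argument in the null family now gives

$${\rm pr}(\delta_n\ge p-1\mid\mathcal E)\ge cn^{-2(p+1)}.$$

Some member of the null family therefore has overestimation probability at least $cn^{-2(p+1)}{\rm pr}(\mathcal E)$. Theorem 4(ii) follows from (S12) on letting $\epsilon\to0$.

Finally, let $\tau_n$ and $\beta$ be as in Theorem 1. By (S5), $\tilde d(\tau_n)$ is $0$-sensitive, and it is $b$-sensitive for every $0<b<(1-\beta)/2$. Apply Theorem 4(ii) to it, with $b=0$ if $\beta=1$ and with $b$ increasing to $(1-\beta)/2$ otherwise. This gives the lower bound in Theorem 1. □
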